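# A Wave Cone Formula for the Optimal Set of a Quasiconvex Relaxation. Applications to Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

Let $h$ be a Lipschitz function on a Euclidean space, bounded from below, and let $Qh$ be its quasiconvex envelope relative to a constant rank operator with spanning wave cone. We express the optimal set of $Qh$ as the quasiconvex hull of the sum of two sets: the optimal set of $h$, and the convex cone generated by the wave directions along which $Qh$ does not increase. The formula is proved when $h$ is epi-pointed. It is also proved when $h$ has a recession function and no such nonzero direction exists, and in this case $h$ turns out to be coercive in weak $L^1$. For epi-pointed $h$ with a recession function, we deduce formulas for the inverse subdifferential of $Qh$ and for the set where $Qh$ equals the convex envelope.

*Keywords:* Relaxation, approximate minima, quasiconvex envelope, wave cone, concentration, weak-type estimate

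*2020 Mathematics Subject Classification:* Primary 49J45; Secondary 49J52, 26B25, 35E20

## 1. Introduction

Let $V$ be a Euclidean space and let $h:V\to\mathbb R$ be Lipschitz and bounded from below. Consider

$$(\mathcal P):\quad \text{minimize } h(z)\ \text{ s.t. } z\in V.$$

López and Volle [12, Theorem 3.3] recovered the solutions of the convex relaxation of $(\mathcal P)$ from the approximate solutions of $(\mathcal P)$. Their result covers much more general data, and here it reads

$$\operatorname{argmin}h^{**}=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\left(\varepsilon\text{-}\operatorname{argmin}h+(\operatorname{dom}h^*)^-\right).\tag{1}$$

In vectorial variational problems, $h$ is integrated along fields subject to a differential constraint $\mathcal Av=0$, the model case being $v=\nabla u$. The relaxed integrand is then the $\mathcal A$-quasiconvex envelope $Qh$, and the relaxed problem is

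$$(\mathcal P_{\mathcal A}):\quad \text{minimize } Qh(z)\ \text{ s.t. } z\in V.$$

Since $h^{**}\le Qh\le h$, the optimal value is unchanged. We look for the counterpart of (1).

Suppose that $\mathcal A$ has constant rank and that its wave cone $\Lambda$ spans $V$. For gradients, $\Lambda$ consists of the matrices of rank at most one. Let $\Lambda_h$ be the set of directions in $\Lambda$ along which $Qh$ is nonincreasing, and let $S^{\mathcal A}$ be the hull of a set $S$ with respect to Lipschitz $\mathcal A$-quasiconvex functions. Our main result (Theorem 3.7) is the formula

$$\operatorname{argmin}Qh=\bigcap_{\varepsilon>0}\left(\varepsilon\text{-}\operatorname{argmin}h+\operatorname{co}\Lambda_h\right)^{\mathcal A}=\left(\operatorname{argmin}h+\operatorname{co}\Lambda_h\right)^{\mathcal A},\tag{2}$$

which holds under either of the following assumptions:

**(H1)** $h$ is epi-pointed, i.e. $\operatorname{dom}h^*$ has nonempty interior.

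**(H2)** $h$ has a recession function, and $\Lambda_h=\{0\}$.

If $h$ is epi-pointed and has a recession function, then $\Lambda_h=\Lambda\cap(\operatorname{dom}h^*)^-$ (Lemma 4.1), so the cone in (1) is simply cut by the wave cone. Under (H2), $h^{**}$ may be constant, yet $h$ is automatically coercive in weak $L^1$ (Theorem 3.6). This gives a dichotomy for every $h$ as above that has a recession function: either $\operatorname{argmin}Qh$ is the hull of $\operatorname{argmin}h$, or it contains a half-line with direction in $\Lambda$ (Corollary 3.8). Formula (2) can fail when neither assumption holds (Remark 3.9).

For coercive $h$, formula (2) is elementary. The literature on that case concerns the independence of the hull from the growth of the test functions [3, 13, 16, 18]. Without coercivity, minimizing sequences may concentrate at no cost. In $L^1$ the concentrating part cannot be discarded, because it may compensate for the failure of the remaining part to satisfy the constraint (cf. [1]).

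The structure of such concentrations is studied in [2, 5, 9, 11, 15]; see also [19] on growth conditions in quasiconvexity. The closest result is that of Gennaioli and Rindler [9], who prove Bouchitté's vanishing mass conjecture for first order operators: concentrations are superpositions of measures with barycenters in $\Lambda$. For (2) we have to construct a new $\mathcal A$-free sequence which keeps the oscillations of a given one and concentrates only near $\Lambda_h$. Under (H2) we must also do without an $L^1$ bound. To our knowledge, (2) is new already for gradients.

## 2. Notation and preliminary tools

We identify $V\ne\{0\}$ with its dual. The symbols $h^*$, $\operatorname{co}S$, $S^-$, $\mathrm N_S$ and $\partial_\varepsilon$ denote the conjugate, the convex hull, the negative dual cone, the normal cone and the Fenchel $\varepsilon$-subdifferential. Assumption (H1) means that $h\ge\langle y_0,\cdot\rangle+c|\cdot|-c'$ for some $y_0\in V$, $c>0$ and $c'\in\mathbb R$.

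For a Lipschitz function $f$ we put

$$f^\#(z):=\limsup_{\tau\to+\infty}f(\tau z)/\tau,$$

and we write $f^\infty(z)$ when the limit exists. If it exists for all $z$, we say that $f$ *has a recession function*. The convergence is then locally uniform.

Let $\mathcal A=\sum_{|\alpha|=k}A_\alpha\partial^\alpha$, $k\ge1$, be a constant coefficient operator acting on fields $v:\mathbb R^n\to V$, with symbol $\mathcal A(\xi)=\sum A_\alpha\xi^\alpha$. Throughout, the rank of $\mathcal A(\xi)$ is independent of $\xi\neq0$, and the *wave cone*

$$\Lambda:=\bigcup_{\xi\ne0}\ker\mathcal A(\xi)$$

spans $V$. This cone is closed. Constants $C$ depend only on $\mathcal A$ unless otherwise indicated.

Let $\mathcal Z$ be the space of compactly supported $v\in L^1(\mathbb R^n;V)$ with $\mathcal Av=0$ and $\int v=0$. Let $\mathcal Z(I)$ consist of its smooth elements supported in $I:=\,]0,1[^n$. We define

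$$Qh(a):=\inf\Big\{\int_Ih(a+v):\ v\in\mathcal Z(I)\Big\},$$

and call $f$ *quasiconvex* if $Qf=f$. By [14], this agrees with the periodic definition in [7].

We use the following standard facts [7, 11, 14]. If $h$ is Lipschitz and has an affine minorant, then $Qh$ is quasiconvex and Lipschitz with the same constant. A Lipschitz quasiconvex $f$ satisfies

$$\int_{\mathbb R^n}\big(f(v)-f(0)\big)\ge0\quad\text{for all }v\in\mathcal Z.\tag{3}$$

It is convex along the directions of $\Lambda$. Hence $f^\infty$ exists and is Lipschitz on $\Lambda$, and

$$f(z+e)\le f(z)+f^\infty(e)\quad\text{for all }z\in V,\ e\in\Lambda.\tag{4}$$

The objects in (2) are

$$\Lambda_h:=\{e\in\Lambda:\ (Qh)^\infty(e)=0\},$$

$$S^{\mathcal A}:=\{a\in V:\ f(a)\le\sup\nolimits_Sf\text{ for all Lipschitz quasiconvex }f\}.$$

If $\mathcal A=0$, then $Qh=h^{**}$, $\Lambda_h=(\operatorname{dom}h^*)^-$ and $S^{\mathcal A}=\overline{\operatorname{co}}\,S$. For gradients and compact $S$, the set $S^{\mathcal A}$ is the usual quasiconvex hull [18].

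**Potentials.** Let $\Pi(\xi)$ be the orthogonal projection onto $\ker\mathcal A(\xi)$. As in [14], there is a homogeneous polynomial $p$ of degree $D\ge2$, positive off the origin, such that $\mathcal B:=p\Pi$ is a polynomial matrix and

$$\mathcal A\,\mathcal B(\partial)=0,\qquad \mathcal B(\partial)v=p(\partial)v\ \text{ whenever }\mathcal Av=0.\tag{5}$$

To see this, let $\lambda_i(\xi)$ be the nonzero eigenvalues of $\mathcal A(\xi)^T\mathcal A(\xi)$. By the constant rank property, $\chi(\tau):=|\xi|^2\prod_i(\lambda_i-\tau)$ has coefficients polynomial in $\xi$. Take $p=\chi(0)$ and $\mathcal B=\chi(\mathcal A^T\mathcal A)$.

For a kernel $\psi$ we write $\psi_\tau:=\tau^{-n}\psi(\cdot/\tau)$. Let $p$ be any homogeneous elliptic polynomial of positive degree. Cutting off a fundamental solution gives a distribution $G^0$ and a smooth function $\sigma$, both supported in $B(0,1/2)$, with

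$$p(\partial)G^0=\delta_0-\sigma,\qquad\int\sigma=1.\tag{6}$$

We also fix a smooth radial probability density $\phi$, nonincreasing in $|x|$, constant on $B(0,1/2)$, and positive exactly on the open ball $B(0,1)$.

**Maximal functions.** Let $\operatorname{Av}_\tau f(x)$ be the mean of $f$ over $B(x,\tau)$, and let $Mf:=\sup_\tau\operatorname{Av}_\tau|f|$. In the manner of [6], put

$$N_\tau v(x):=\sup_\psi|\psi_\tau*v(x)|,\qquad\mathcal Mv:=\sup_{\tau>0}N_\tau v,$$

where $\psi$ ranges over the $1$-Lipschitz functions supported in the closed unit ball. Then $N_\tau v\le C\operatorname{Av}_\tau|v|$, and $|v|\le C\mathcal Mv$ for continuous $v$.

For $v\in\mathcal Z$ and $\kappa>0$, the set $\Omega=\{\mathcal Mv>\kappa\}$ is open and bounded. Write $d_\Omega:=\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)$. Recentering the test function at a nearest point of the complement gives

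$$N_\tau v(x)\le\kappa\,(2d_\Omega(x)/\tau)^{n+1}\quad\text{for }x\in\Omega,\ 0<\tau\le d_\Omega(x).\tag{7}$$

Let $T$ be a Fourier multiplier whose symbol is $0$-homogeneous and smooth off the origin. Then both $T$ and $f\mapsto\mathcal M(Tf)$ are bounded on $L^2$ and of weak type $(1,1)$. Indeed, for $\psi$ as above, $T\psi$ is uniformly bounded. For $|x|>2$ it differs from $\int\psi$ times the kernel of $T$ by $O(|x|^{-n-1})$. Thus $\mathcal M(Tf)$ is dominated by $Mf$ and the maximal truncated singular integral of $f$, and [17, Chapters I–III] applies.

Finally, a bounded sequence $(b_j)$ in $L^1(\mathbb R^n)$ is *equi-integrable* if $\int_{F_j}|b_j|\to0$ whenever $|F_j|\to0$. By the *biting lemma* (see [8]), every bounded sequence $(v_j)$ in $L^1$ has a subsequence such that $v_j1_{\{|v_j|\le\lambda_j\}}$ is equi-integrable for some $\lambda_j\to\infty$.

## 3. A formula for the optimal set of $(\mathcal P_{\mathcal A})$

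Five lemmas precede the theorems. The first is a mollification with variable radius that preserves the constraint. It belongs to the family of Whitney-type constructions used for truncation in [3, 13, 16].

For a bounded open set $\Omega$, let $\mathsf d\in C^\infty(\Omega)$ be a regularized distance [17, Chapter VI], so that $d_\Omega/C\le\mathsf d\le d_\Omega$ and $|\partial^\alpha\mathsf d|\le C_\alpha d_\Omega^{1-|\alpha|}$.

**Lemma 3.1.** *There is an integer $m\ge2$ with the following property. Let $\Omega$ be bounded and open, let $R\ge2$, and put $s:=R^{1-m}\mathsf d$ and $t:=R^{-m}\mathsf d$. For every smooth $v\in\mathcal Z$ there is a bounded field $w=S_{\Omega,R}v\in\mathcal Z$, equal to $v$ off $\Omega$, such that*

$$|w(x)-\phi_{t(x)}*v(x)|\le CR^{-1}N_{s(x)}v(x)\quad\text{on }\Omega.\tag{8}$$

*Moreover, $v-w=\operatorname{div}\Phi$, where $\Phi$ vanishes off $\Omega$ and*

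$$|\Phi(x)|\le C_R\Big(s(x)N_{s(x)}v(x)+\int_0^{s(x)}N_\tau v(x)\,d\tau\Big)\quad\text{on }\Omega.\tag{9}$$

**Proof.** Apply (6) to the polynomial in (5), and set

$$G:=G^0-\phi_{1/R}*G^0,\qquad\rho:=\phi_{1/R}+(\sigma-\phi_{1/R}*\sigma).$$

Both are supported in the unit ball, and $p(\partial)G=\delta_0-\rho$. The term in parentheses has Lipschitz constant at most $C/R$.

The function $U(x,\tau):=\tau^D\langle G,v(x-\tau\,\cdot)\rangle$ is smooth on $\mathbb R^{n+1}$ and equals $\tau^DG_\tau*v(x)$ for $\tau>0$. With $\mathcal D:=D-n-x\cdot\nabla$, we have

$$\mathcal B(\partial_x)U=v-\rho_\tau*v,\qquad\partial_\tau U=\tau^{D-1}(\mathcal DG)_\tau*v.$$

Now $p(\partial)\mathcal DG^0=-\partial_\tau\sigma_\tau|_{\tau=1}$, so $\mathcal DG^0$ is smooth by elliptic regularity. Since $G^0$ has finite order, each derivative of $\phi_{1/R}*G^0$ grows at most polynomially in $R$. Hence, for a suitable $m\ge2$,

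$$|\partial_x^\alpha\partial_\tau^iU(x,\tau)|\le CR^{m-2}\tau^{D-i-|\alpha|}N_\tau v(x)\quad\text{if }i\ge1,\ i+|\alpha|\le D.\tag{10}$$

Let $P(x):=U(x,s(x))$ on $\Omega$ and $P:=0$ elsewhere. Because of the factor $\tau^D$, we have $|\partial^\alpha P|=O(d_\Omega^{D-|\alpha|})$ on $\Omega$ for $|\alpha|\le D$. Therefore $P\in W^{D,\infty}(\mathbb R^n)$, and these derivatives vanish a.e. off $\Omega$. By (5), the field $w:=v-\mathcal B(\partial)P$ belongs to $\mathcal Z$ and equals $v$ off $\Omega$.

By the chain rule, $w-\rho_s*v$ is a linear combination of terms

$$(\partial_x^\alpha\partial_\tau^iU)(x,s)\prod_{l=1}^i\partial^{\alpha_l}s,\qquad i\ge1,\quad|\alpha_l|\ge1,\quad|\alpha|+\sum_l|\alpha_l|=D.$$

Since $|\partial^{\alpha_l}s|\le CR^{1-m}s^{1-|\alpha_l|}$, each term is at most $CR^{-1}N_sv$ by (10). The same bound holds for $\rho_s*v-\phi_t*v$, which proves (8).

For $\Phi$ we can take linear combinations of the derivatives of $P$ of order $D-1$. In these, the terms with $i\ge1$ are at most $C_RsN_sv$. The other terms are $\partial_x^\alpha U(x,s)=\int_0^s\partial_\tau\partial_x^\alpha U\,d\tau$ with $|\alpha|=D-1$, and (10) gives (9). $\square$

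We write $\mathcal Kf(x):=\phi_{t(x)}*f(x)$ for $x\in\Omega$. If $|x-x'|<s(x)$, then $x'\in\Omega$ and $\mathsf d(x')$ is comparable to $\mathsf d(x)$. If $|x-x'|<t(x)$, then $|t(x')/t(x)-1|\le C/R$. Fubini's theorem therefore gives, for $f\ge0$,

$$\int_\Omega(\operatorname{Av}_sf+\operatorname{Av}_tf)\le C\int_\Omega f,\qquad\int_\Omega\mathcal Kf\le\Big(1+\frac CR\Big)\int_\Omega f.\tag{11}$$

In particular, by (8),

$$\int_\Omega|S_{\Omega,R}v-\mathcal Kv|\le\frac CR\int_\Omega|v|.\tag{12}$$

For $R=2$, (8) gives $|S_{\Omega,2}v|\le CN_sv$ on $\Omega$. Together with (7), this yields

$$|S_{\Omega,2}v|\le C\kappa\ \text{ on }\mathbb R^n\quad\text{if }\Omega=\{\mathcal Mv>\kappa\}.\tag{13}$$

Let $\mathcal Q$ be the set of $1$-Lipschitz quasiconvex functions vanishing at $0$. It is compact and metrizable for locally uniform convergence. It is stable under the operations

$$f^{[\kappa]}:=f(\kappa\,\cdot)/\kappa,\qquad \mathsf T_zf:=f(z+\cdot)-f(z).$$

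For sequences in $\mathcal Q$ we write $(f_j)\preceq(g_j)$ if

$$f_j\le g_j+\varepsilon_j(1+|\cdot|^{1/2})\ \text{ on }V,\quad\text{with }\varepsilon_j\to0.$$

This relation is transitive. It is preserved when both sequences are rescaled by the same factors $\kappa_j\ge1$.

The next lemma adapts the idea by which Kirchheim and Kristensen [10] obtain linear minorants of homogeneous rank-one convex functions. Our functions are not homogeneous, and we need the sublinear error term in the relation $\preceq$.

**Lemma 3.2.** *Let $g_j\to\gamma$ in $\mathcal Q$, let $E\subset\Lambda$ be finite and nonempty, and let $\bar\kappa_j\to\infty$. There are $\kappa_j\to\infty$, with $\kappa_j\le\bar\kappa_j$ for large $j$, such that the following holds. For each $e\in E$, some sequence $(f_j)\preceq(g_j^{[\kappa_j]})$ converges to a linear form $\ell_e$ with*

$$\ell_e\le\gamma^\#,\qquad\ell_e(e)=\gamma^\infty(e).$$

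**Proof.** We modify a finite list of convergent sequences. It consists of a principal sequence $(g_j^{[\kappa_j]})$ and, for each $e\in E$, one sequence below it for $\preceq$. Initially $\kappa_j=1$ and all the sequences equal $(g_j)$. We use two operations.

*Rescaling.* Choose $1\le\tau_i\to\infty$ such that $f^{[\tau_i]}$ converges, say to $f_0$, for each limit $f$ in the list. If $i(j)\to\infty$ slowly enough, rescaling all the $j$-th terms by $\tau_{i(j)}$ gives a new list with limits $f_0$. These satisfy

$$f_0(\tau e)=\tau f^\infty(e)\quad\text{for }e\in\Lambda,\ \tau\ge0.$$

*Shifting along $e\in\Lambda$.* Let $f_j\to f_0$ be a non-principal sequence, just after a rescaling. By (4), $\mathsf T_{\tau e}f_0$ is nonincreasing in $\tau\ge0$. Its limit $f_1\in\mathcal Q$ satisfies

$$f_1(z+\tau e)=f_1(z)+\tau f_0^\infty(e)\quad\text{for all }z\in V,\ \tau\in\mathbb R.\tag{14}$$

For fixed $\tau$, the function $\mathsf T_{\tau e}f_j-f_j$ is bounded by $2\tau|e|$ and converges locally uniformly to a nonpositive function. Thus $(\mathsf T_{\tau e}f_j)\preceq(f_j)$. If $\tau_j\to\infty$ slowly enough, then $(\mathsf T_{\tau_je}f_j)\preceq(f_j)$ and $\mathsf T_{\tau_je}f_j\to f_1$. We replace $(f_j)$ by this sequence.

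Both operations preserve identities of the form (14), with the same slope. For each $e\in E$ in turn, shift the corresponding sequence first along $e$, and then along every vector of a basis of $V$ contained in $\Lambda$. Rescale before each shift. The resulting limit is a linear form $\ell_e$ with $\ell_e(e)=\gamma^\infty(e)$.

The final principal limit comes from $\gamma$ by rescalings alone, so it is at most $\gamma^\#$. Hence $\ell_e\le\gamma^\#$. There are finitely many rescalings, each as slow as we wish, which gives the bound on $\kappa_j$. $\square$

We now show that, on a sequence of vanishing energy, the large values can be moved close to a convex cone.

**Lemma 3.3.** *Let $0\le g_j\to\gamma$ in $\mathcal Q$, and let $u_j\in\mathcal Z$ be smooth fields such that*

$$\int g_j(u_j)\to0,\qquad\mu\,|\{\mathcal Mu_j>\mu\}|\le W\quad\text{for all }\mu\ge1\text{ and all }j.$$

*Let $\eta>0$ and $\bar\kappa_j\to\infty$. Then there are a closed convex cone $\Gamma$, levels $\kappa_j\to\infty$ with $\kappa_j\le\bar\kappa_j$ for large $j$, and bounded fields $w_j\in\mathcal Z$, equal to $u_j$ off $\Omega_j:=\{\mathcal Mu_j>\kappa_j\}$, such that:*

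(a) *$\gamma^\infty\le\eta|\cdot|$ on $\Gamma\cap\Lambda$, and $\operatorname{dist}(\cdot,\Gamma)\le C_\Gamma\,\gamma^\#$ on $V$;*

(b) *$\int_{\Omega_j}\operatorname{dist}(w_j,\Gamma)\to0$ and $\int_{\Omega_j}|w_j|\le C\|u_j\|_1$;*

(c) *$\mathcal M(u_j-w_j)\to0$ in measure on $\mathbb R^n$.*

**Proof.** Apply Lemma 3.2 to an $\eta/2$-net $E$ of the unit vectors of $\Lambda$, and set

$$\Gamma:=\{z:\ \ell_e(z)\le0\text{ for all }e\in E\}.$$

The first part of (a) holds because $\gamma^\infty$ and the $\ell_e$ are $1$-Lipschitz. The second follows from Hoffman's bound for polyhedral cones,

$$\operatorname{dist}(z,\Gamma)\le C_\Gamma\max_{e\in E}\ell_e(z)^+.\tag{15}$$

Fix $R\ge2$. We take $j$ large, omit it from $u_j$, $\kappa_j$ and $\Omega_j$, and put $w:=S_{\Omega,R}u$. Define

$$\beta:=\frac1{2m},\qquad q:=1-\frac\beta{n+1},\qquad\Theta:=\kappa^{1-q}(\mathcal Mu)^q\,1_\Omega.$$

Interpolating between (7) and $N_\tau u\le\mathcal Mu$, and integrating the weak-type bound, we get

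$$N_\tau u\le2\Theta\,(d_\Omega/\tau)^\beta\quad(0<\tau\le d_\Omega),\qquad\int_{\{\mathcal Mu>A\kappa\}}\Theta\le CWA^{q-1}\quad(A\ge1).\tag{16}$$

In particular, by (8),

$$\int_\Omega|w-\mathcal Ku|\le CWR^{-1/2}.\tag{17}$$

*Step 1.* We prove that $\int_\Omega\ell(\mathcal Ku)^+\to0$ for each $\ell=\ell_e$.

Let $f_j\to\ell$ be given by Lemma 3.2. For $x\in\Omega$ and $r\in[1/2,1]$, consider the ball $B:=B(x,rt(x))\subset\Omega$ and the field $y:=S_{B,2}u$. Then $u-y$ belongs to $\mathcal Z$ and vanishes off $B$. By (3),

$$\int_B\ell(u)=\int_B\ell(y)\le\int_B\Big[\kappa f_j\Big(\frac{u-y}\kappa\Big)+\ell(y)\Big].$$

The last integrand is always at most $\kappa f_j(u/\kappa)+2|y|$. At points where $\mathcal Mu\le A\kappa$ we have $|u|+|y|\le CA\kappa$, so there it is at most

$$\kappa f_j(u/\kappa)+2\kappa\sup_{|z|\le CA}|f_j(z)-\ell(z)|.$$

Also, $\kappa\le\Theta$ and $\kappa f_j(u/\kappa)\le g_j(u)+C\varepsilon_j\Theta$ on $\Omega$, since $q\ge1/2$. Hence

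$$\int_B\ell(u)\le\int_B\Big[g_j(u)+\varepsilon_j(A)\Theta+2|y|1_{\{\mathcal Mu>A\kappa\}}\Big],$$

where $\varepsilon_j(A)\to0$ for each fixed $A$. By (8) and (16), at $x'\in B$,

$$|y(x')|\le C\Theta(x')\Big(\frac{d_\Omega(x')}{d_B(x')}\Big)^\beta\le C_R\,\Theta(x')\Big(r-\frac{|x'-x|}{t(x)}\Big)^{-\beta}.$$

The last factor is integrable in $r$, uniformly in $x'$.

By the choice of $\phi$, the vector $\mathcal Ku(x)$ is the average of $\operatorname{Av}_{rt(x)}u(x)$ against a bounded probability density in $r\in[1/2,1]$. Averaging in $r$ therefore gives

$$\ell(\mathcal Ku)^+\le C_R\operatorname{Av}_t\Big[g_j(u)+\varepsilon_j(A)\Theta+\Theta1_{\{\mathcal Mu>A\kappa\}}\Big]\quad\text{on }\Omega.$$

By (11) and (16), $\limsup_j\int_\Omega\ell(\mathcal Ku)^+\le C_RWA^{q-1}$. Letting $A\to\infty$ proves the claim.

*Step 2.* We prove (c) for fixed $R$.

Since $|\Omega|\le W/\kappa\to0$, we can choose $\theta=\theta_j\to0$ with $|\Omega|/\theta\to0$. Suppose that $M1_\Omega(x)\le\theta<2^{-n}$. Comparing volumes inside $B(x,2\tau)$ shows that $d_\Omega\le2\theta^{1/n}\tau$ on $B(x,\tau)$, for every $\tau>0$.

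By (9) and (16), $u-w=\operatorname{div}\Phi$ with $|\Phi|\le C_Rd_\Omega\Theta$. An integration by parts gives $\mathcal M(u-w)(x)\le C_R\theta^{1/n}M\Theta(x)$. Thus, for every $\varepsilon>0$,

$$|\{\mathcal M(u-w)>\varepsilon\}|\le C|\Omega|/\theta+C_R\theta^{1/n}W/\varepsilon\to0.$$

*Step 3.* Let $w_j:=S_{\Omega_j,R_j}u_j$, where $R_j\to\infty$ so slowly that the conclusions of Steps 1 and 2 persist. Then (c) holds. The first part of (b) follows from (15) and (17), and the second from (11) and (12). $\square$

The following lemma is a quantitative form of the argument of De Philippis and Rindler [5].

**Lemma 3.4.** *For every $\varepsilon>0$ there is $\delta>0$ such that, if $u$ is smooth, $\mathcal Au=0$, and $F\subset B(0,1)$ satisfies $|F|\le\delta$, then*

$$\operatorname{dist}\Big(\int\phi u,\Lambda\Big)\le\varepsilon\int_{B(0,1)}|u|+\frac1\delta\Big[\int\phi|u|-\Big|\int\phi u\Big|+\int_{\mathbb R^n\setminus F}\phi|u|\Big].$$

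**Proof.** Otherwise there are counterexamples $(u_i,F_i)$ with $\delta=1/i$ and $\int_{B(0,1)}|u_i|=1$. The left-hand side is bounded, so the bracket tends to $0$. Along a subsequence, $\int\phi u_i\to z\notin\Lambda$, and $|u_i|$ converges weakly* in $B(0,1)$ to a measure $\mu$.

Put $e:=z/|z|$. Then $\int\phi(|u_i|-\langle e,u_i\rangle)\to0$. Since $\big|u_i-e|u_i|\big|^2=2|u_i|(|u_i|-\langle e,u_i\rangle)$, it follows that $e|u_i|-u_i\to0$ in $L^1_{\rm loc}(B(0,1))$. Moreover, $u_i\to0$ in measure on this ball.

As $e\notin\Lambda$, the polynomial $p_e(\xi):=|\mathcal A(\xi)e|^2$ is elliptic. Let $\sigma$ be associated with it by (6), and let $T$ have symbol $(\mathcal A(\xi)e)^T\mathcal A(\xi)/p_e(\xi)$. For small $\tau>0$, put $\zeta_i:=(e|u_i|-u_i)1_{B(0,1-\tau)}$. Then

$$p_e(\partial)|u_i|=(\mathcal A(\partial)e)^T\mathcal A\zeta_i\quad\text{in }B(0,1-\tau).$$

Convolving with $\tau^{2k}G^0_\tau$, we obtain

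$$|u_i|-\sigma_\tau*|u_i|=T(\zeta_i-\sigma_\tau*\zeta_i)\quad\text{in }B(0,1-2\tau).$$

The right-hand side tends to $0$ in measure, since $T$ is of weak type $(1,1)$. Hence $\sigma_\tau*\mu=0$ on $B(0,1-2\tau)$. Letting $\tau\to0$ gives $\mu=0$. Therefore $\int\phi|u_i|\to0$, which contradicts $z\ne0$. $\square$

Our last lemma moves concentrations into the wave cone while keeping the oscillations. Fix a closed convex cone $\Gamma$ and an equi-integrable sequence $(b_j)$. A sequence $(w_j)$ in $\mathcal Z$, indexed by an infinite subset of $\mathbb N$, is called *admissible* if $w_j-b_j$ is bounded in $L^1$ and, for some sets $F_j$ with $|F_j|\to0$,

$$\int\operatorname{dist}(w_j-b_j,\Gamma)\to0,\qquad\int_{\mathbb R^n\setminus F_j}|w_j-b_j|\to0.$$

Its *mass* is $\liminf\|w_j-b_j\|_1$.

**Lemma 3.5.** *If an admissible sequence exists, then there is an admissible sequence $(\tilde w_j)$ such that $\|\tilde w_j-b_j\|_1$ converges to the least possible mass and*

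$$\int\operatorname{dist}(\tilde w_j-b_j,\Gamma\cap\Lambda)\to0.$$

**Proof.** Let $\mathfrak m$ be the infimum of the masses. A diagonal argument gives an admissible $(w_j)$ with $\|w_j-b_j\|_1\to\mathfrak m$. We may assume that each $w_j$ is smooth and each $F_j$ is bounded.

Choose $\theta_j\to0$ with $|F_j|/\theta_j\to0$, and put $\Omega_j:=\{M1_{F_j}>\theta_j\}$. For large $j$, this bounded open set contains almost all of $F_j$. Also $|\Omega_j|\to0$, so $\int_{\Omega_j}|b_j|\to0$. Consequently,

$$\int_{\Omega_j}|w_j|\to\mathfrak m,\qquad\int_{\Omega_j}\operatorname{dist}(w_j,\Gamma)\to0,\qquad\int_{\Omega_j\setminus F_j}|w_j|\to0.\tag{18}$$

Choose $R_j\to\infty$ with $R_j^{mn}\theta_j\to0$. Let $\tilde w_j:=S_{\Omega_j,R_j}w_j$, with corresponding radius $t_j$ and averaging operator $\mathcal K_j$. By (12), $\int_{\Omega_j}|\tilde w_j-\mathcal K_jw_j|\to0$. Since $\operatorname{dist}(\cdot,\Gamma)$ is convex, (11) and (18) show that $(\tilde w_j)$ is admissible. The minimality of $\mathfrak m$ and (11) then give

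$$\mathfrak m\le\liminf\int_{\Omega_j}|\mathcal K_jw_j|\le\limsup\int_{\Omega_j}\mathcal K_j|w_j|\le\mathfrak m.$$

Hence $\|\tilde w_j-b_j\|_1\to\mathfrak m$, and

$$\int_{\Omega_j}\big(\mathcal K_j|w_j|-|\mathcal K_jw_j|\big)\to0.\tag{19}$$

For $x\in\Omega_j$, evaluate $M1_{F_j}$ at a nearest point of the complement. This shows that the density of $F_j$ in $B(x,t_j(x))$ is at most $CR_j^{mn}\theta_j$. So, for large $j$, Lemma 3.4 applies on all these balls after rescaling. Integrating in $x$ and using (11), (18) and (19), we find

$$\limsup\int_{\Omega_j}\operatorname{dist}(\mathcal K_jw_j,\Lambda)\le C\varepsilon\,\mathfrak m\quad\text{for every }\varepsilon>0.$$

Thus $\int\operatorname{dist}(\tilde w_j-b_j,\Lambda)\to0$. Finally, compactness of the unit sphere gives, for each $\varepsilon>0$,

$$\operatorname{dist}(z,\Gamma\cap\Lambda)\le\varepsilon|z|+C_{\varepsilon,\Gamma}\big(\operatorname{dist}(z,\Gamma)+\operatorname{dist}(z,\Lambda)\big),$$

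and the conclusion follows. $\square$

Under (H2), growth is assumed only along wave directions. Nevertheless, the energy controls the whole field.

**Theorem 3.6.** *Let $h\ge0$ be Lipschitz and satisfy* (H2). *For every $a\in V$ there are $C,\epsilon>0$, depending on $\mathcal A$, $h$ and $a$, such that*

$$\lambda\,|\{|v|>\lambda\}|\le C\int_Ih(a+v)+C\lambda^{-\epsilon}\quad\text{for all }v\in\mathcal Z(I),\ \lambda>0.\tag{20}$$

**Proof.** We may assume that $a=0$ and that $h$ is $1$-Lipschitz. Put

$$\hat h:=(h-h(0))^+,\qquad g:=(Qh-h(0))^+.$$

Then $g\in\mathcal Q$ and $0\le g\le\hat h$. By (H2) and compactness, $g^\infty\ge2\eta|\cdot|$ on $\Lambda$ for some $\eta>0$. For smooth $v\in\mathcal Z$, define the finite quantity

$$W_v(\lambda):=\sup_{\mu\ge\lambda}\mu\,|\{\mathcal Mv>\mu\}|.$$

We claim that, for some $J\ge2$,

$$W_v(J\lambda)\le\tfrac12W_v(\lambda)+J\int\hat h(v)\quad\text{for all such }v\text{ and all }\lambda\ge1.\tag{21}$$

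*Step 1. Normalization.* If (21) fails for every $J=j$, there are $v_j$, $\lambda_j\ge1$ and $\mu_j\ge j\lambda_j$ with

$$\mu_j|\{\mathcal Mv_j>\mu_j\}|>\tfrac12W_{v_j}(\lambda_j)+j\int\hat h(v_j).$$

Let $u_j(x):=v_j(\tau_jx)/\mu_j$, where $\tau_j^n=W_{v_j}(\lambda_j)/\mu_j$. Put $h_j:=\hat h^{[\mu_j]}$ and $g_j:=g^{[\mu_j]}$. Then

$$|\{\mathcal Mu_j>1\}|>\tfrac12,\qquad\mu|\{\mathcal Mu_j>\mu\}|\le1\quad(\mu\ge1/j),\qquad\int h_j(u_j)\to0.\tag{22}$$

We have $h_j\to h^\infty$ locally uniformly. Along a subsequence $g_j\to\gamma$, where $\gamma\le h^\infty$ on $V$ and $\gamma^\infty=g^\infty$ on $\Lambda$.

Apply Lemma 3.3, with $\bar\kappa_j\to\infty$ so slowly that

$$\omega_j:=\sup_{|z|\le C\bar\kappa_j}|h_j(z)-h^\infty(z)|\to0.$$

Here $C$ is the constant in $|v|\le C\mathcal Mv$. We obtain $\Gamma$, $\Omega_j$ and $w_j$, with

$$\Gamma\cap\Lambda=\{0\},\qquad\operatorname{dist}(\cdot,\Gamma)\le C_\Gamma h^\infty.$$

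Until the end of Step 3, constants may depend on $\Gamma$ but not on $j$.

Let $\delta_j:=\max\{\omega_j^{1/2},1/j\}$ and $O_j:=\{\mathcal Mu_j>\delta_j\}$. For large $j$, we have $\Omega_j\subset O_j$ and $|O_j|\le1/\delta_j$. On $O_j\setminus\Omega_j$ we have $w_j=u_j$ and $h^\infty(u_j)\le h_j(u_j)+\omega_j$. With Lemma 3.3(b), this gives

$$\int_{O_j}\operatorname{dist}(w_j,\Gamma)\to0.\tag{23}$$

Put $y_j:=S_{O_j,2}u_j$ and $z_j:=w_j-y_j$. By (13), $|y_j|\le C\delta_j$. The field $z_j\in\mathcal Z$ vanishes off $O_j$.

*Step 2. Passing to a pointed cone.* Let $L:=\Gamma\cap(-\Gamma)$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Since $L\cap\Lambda=\{0\}$, the map $\pi$ is injective on each $\ker\mathcal A(\xi)$. Hence $z_j=T\pi z_j$, where the symbol of $T$ is the Moore–Penrose inverse of $\pi\Pi(\xi)$. This symbol is $0$-homogeneous and smooth off the origin.

The construction after (5), applied to the transpose of $\pi\mathcal B(\xi)$, gives a constant rank operator $\mathcal A'$ on $L^\perp$-valued fields with

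$$\ker\mathcal A'(\xi)=\pi\ker\mathcal A(\xi).$$

It annihilates $\pi z_j$. Its wave cone $\pi\Lambda$ meets $\pi\Gamma$ only at $0$, because $\Gamma+L=\Gamma$.

The cone $\pi\Gamma=\Gamma\cap L^\perp$ is closed and pointed. So there is a linear form $\ell$ with

$$|z|\le\ell(z)+C\operatorname{dist}(z,\pi\Gamma)\quad\text{for all }z\in L^\perp.\tag{24}$$

As $\int_{O_j}w_j=\int_{O_j}y_j$ is bounded, (23) and (24) show that $(\pi z_j)$ is bounded in $L^1$.

*Step 3. The contradiction.* The fields $z_j'(x):=\delta_j^{-1}\pi z_j(\delta_j^{-1/n}x)$ have the same $L^1$ norms as the $\pi z_j$. By the biting lemma, along a subsequence $z_j'=b_j+r_j$, where $(b_j)$ is equi-integrable, $r_j=z_j'1_{F_j}$ and $|F_j|\to0$. From (23) and $|y_j|\le C\delta_j$ we get $\int\operatorname{dist}(r_j,\pi\Gamma)\to0$.

Apply Lemma 3.5 to $\mathcal A'$ and $\pi\Gamma$. Along a further subsequence, it gives fields of zero integral whose $L^1$ distance to $b_j$ tends to $0$. Thus $\int r_j=-\int b_j\to0$, and (24) yields $\|r_j\|_1\to0$. Hence $(z_j')$ is equi-integrable.

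It follows that the part of $\pi z_j$ where $|\pi z_j|>\delta_j^{1/2}$ tends to $0$ in $L^1$. The remaining part tends to $0$ in $L^2$. Therefore $\mathcal Mz_j=\mathcal M(T\pi z_j)\to0$ in measure. By Lemma 3.3(c),

$$\mathcal Mu_j\le\mathcal M(u_j-w_j)+\mathcal Mz_j+C\delta_j\to0\quad\text{in measure}.$$

This contradicts (22), and (21) is proved.

*Step 4. Iteration.* Given $v\in\mathcal Z(I)$, fill $I$ with $i^n$ copies of $v$ shrunk by the factor $1/i$. The resulting field $\check v\in\mathcal Z(I)$ has the same distribution of values as $v$. Each copy has zero integral, so $\mathcal M\check v\le C\|v\|_1/i$ outside $]-1,2[^n$. For $i$ large we therefore have $|\{\mathcal M\check v>1\}|\le3^n$, and so

$$W_{\check v}(1)\le\max\{3^nJ,\ W_{\check v}(J)\}.$$

Write $\mathcal E:=\int_Ih(v)$, so that $\int\hat h(\check v)\le\mathcal E$. From (21) we first get $W_{\check v}(1)\le3^nJ+2J\mathcal E$. Iterating (21) then gives $W_{\check v}(J^l)\le2^{-l}W_{\check v}(1)+2J\mathcal E$ for all $l\in\mathbb N$. With $\epsilon:=\log2/\log J$, we conclude that

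$$\lambda\,|\{\mathcal M\check v>\lambda\}|\le C\mathcal E+C\lambda^{-\epsilon}\quad\text{for all }\lambda\ge1.\tag{25}$$

Since $|\check v|\le C\mathcal M\check v$, this proves (20) for large $\lambda$. For the other values, (20) follows from $|I|=1$. $\square$

We come to the main theorem.

**Theorem 3.7.** *Let $\mathcal A$ have constant rank and spanning wave cone. Let $h:V\to\mathbb R$ be Lipschitz and bounded from below, and assume* (H1) *or* (H2). *Then*

$$\operatorname{argmin}Qh=\bigcap_{\varepsilon>0}\left(\varepsilon\text{-}\operatorname{argmin}h+\operatorname{co}\Lambda_h\right)^{\mathcal A}=\left(\operatorname{argmin}h+\operatorname{co}\Lambda_h\right)^{\mathcal A}.$$

*In particular, $(\mathcal P_{\mathcal A})$ has a solution if and only if $(\mathcal P)$ has one.*

**Proof.** We may assume that $\inf h=0$ and that $h$ is $1$-Lipschitz. Put $g:=Qh$ and $K:=\operatorname{argmin}h$.

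*Step 1. The inclusions "$\supseteq$".* By (4), $g\le\varepsilon$ on $\varepsilon\text{-}\operatorname{argmin}h+\operatorname{co}\Lambda_h$. Since $g$ is Lipschitz and quasiconvex, the same bound holds on the hull of this set. So the second set in the formula is contained in the first. The third set is clearly contained in the second.

It remains to show that every $a\in\operatorname{argmin}g$ belongs to the third set. After a translation, $a=0$. Choose $v_j\in\mathcal Z(I)$ with $\int_Ih(v_j)\to0$.

*Step 2. Tightness.* Under (H1), the sequence $(v_j)$ is bounded in $L^1$, because $\int v_j=0$. Under (H2), it satisfies (20). In both cases

$$\lim_{\lambda\to\infty}\sup_j|\{|v_j|>\lambda\}|=0.$$

As $h$ has a positive minimum on each compact set disjoint from $K$, it follows that $K\ne\emptyset$ and that

$$\operatorname{dist}(v_j,K)\to0\quad\text{in measure on }I.\tag{26}$$

Let $f$ be $1$-Lipschitz and quasiconvex, with $f\le0$ on $K+\operatorname{co}\Lambda_h$. It suffices to prove that $f(0)\le0$. Note that $f\le\operatorname{dist}(\cdot,K)$ on $V$ and $f^\infty\le0$ on $\Lambda_h$.

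*Step 3. The case* (H1). For $\eta>0$, put

$$\omega(\eta):=\max\{f^\infty(e):\ e\in\Lambda,\ |e|\le1,\ g^\infty(e)\le\eta\}.$$

By compactness, $0\le\omega(\eta)\to0$ as $\eta\to0$.

Pass to a subsequence given by the biting lemma. Apply Lemma 3.3 with $g_j=g$ and $u_j=v_j$, choosing $\bar\kappa_j\to\infty$ so slowly that $b_j:=v_j1_{\mathbb R^n\setminus\Omega_j}$ is equi-integrable. This is possible because $|b_j|\le C\kappa_j$.

By Lemma 3.3(b), the sequence $(w_j)$ is admissible for $\Gamma$ and $(b_j)$. Its mass is at most $M_0:=C\sup_j\|v_j\|_1$, which does not depend on $\eta$. Let $(\tilde w_j)$ be given by Lemma 3.5.

By Lemma 3.3(a), $f^\infty\le\omega(\eta)|\cdot|$ on $\Gamma\cap\Lambda$. A nearest point to $\tilde w_j-b_j$ in this closed cone has norm at most $|\tilde w_j-b_j|$. Thus (4) gives, pointwise,

$$f(\tilde w_j)\le f(b_j)+\omega(\eta)|\tilde w_j-b_j|+\operatorname{dist}(\tilde w_j-b_j,\Gamma\cap\Lambda).$$

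Subtract $f(0)$, integrate, and use (3). Since $b_j$ vanishes off $I\setminus\Omega_j$, we obtain

$$|I\setminus\Omega_j|\,f(0)\le\int_{I\setminus\Omega_j}\operatorname{dist}(v_j,K)+\omega(\eta)M_0+o(1).$$

The integral tends to $0$ by (26) and the equi-integrability of $(b_j)$. Also $|\Omega_j|\to0$. Hence $f(0)\le\omega(\eta)M_0$, and we let $\eta\to0$.

*Step 4. The case* (H2). Replace $v_j$ by the field $\check v_j$ in (25), which does not affect (26). Fix $\lambda\ge1$ and put $\Omega_j:=\{\mathcal Mv_j>\lambda\}$. Applying (3) to $S_{\Omega_j,2}v_j$ and using (13), we get

$$|I\setminus\Omega_j|\,f(0)\le\int_{I\setminus\Omega_j}\operatorname{dist}(v_j,K)+C\lambda|\Omega_j|.$$

The integral tends to $0$ by (26), because $|v_j|\le C\lambda$ off $\Omega_j$. By (25), $\limsup_j\lambda|\Omega_j|\le C\lambda^{-\epsilon}$. Letting $j\to\infty$ and then $\lambda\to\infty$ gives $f(0)\le0$. $\square$

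**Corollary 3.8.** *Let $h$ be Lipschitz, bounded from below, and have a recession function. Then either*

$$\operatorname{argmin}Qh=(\operatorname{argmin}h)^{\mathcal A},$$

*or $\operatorname{argmin}Qh$ contains a half-line with direction in $\Lambda$. In particular, the equality holds whenever $\operatorname{argmin}Qh$ is bounded.*

**Proof.** If $\operatorname{argmin}Qh$ is empty, so is $\operatorname{argmin}h$, and the equality holds. Otherwise, by (4), any nonzero $e\in\Lambda_h$ yields such a half-line. If there is no such $e$, then (H2) holds and Theorem 3.7 applies. $\square$

**Remark 3.9.** Theorem 3.7 needs some assumption on $h$. For $2\times2$ gradients, let $E_{ij}$ be the matrix units and take

$$h(F):=\min\{1,|F_{11}|\}+|F_{21}|+|F_{11}-F_{22}|.$$

The function $Qh$ is invariant along $E_{12}$ and dominates the last two terms. Hence $\Lambda_h=\operatorname{argmin}h=\mathbb RE_{12}$, and this line is its own hull.

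On the other hand, $\mathrm{Id}+\tau E_{12}+\tau^{-1}E_{21}$ has rank one. So $Qh$ is convex along $\mathrm{Id}+\tau^{-1}E_{21}$ and, letting $\tau\to\infty$, along $\mathrm{Id}$. Being bounded on $\mathbb R\,\mathrm{Id}$, it vanishes there. Thus (2) fails.

Here $\Lambda_h$ contains a line. We do not know whether the first equality in (2) holds whenever $\Lambda_h$ contains no line, nor whether it holds when $\Lambda_h=\{0\}$ and $h$ has no recession function.

**Remark 3.10.** Assumption (H2) can hold when convex duality gives no information. For $n\times n$ gradients, $n\ge2$, and a nonempty compact set $K$, let

$$h(F):=\min\{1,\operatorname{dist}(F,K)\}+\big(|F+F^T|-(c+|F|^2)^{1/4}\big)^+,$$

with $c>0$ so large that $h=0$ on $K$. The convex hull of $\{h\le1\}$ is the whole space, so $h^{**}=0$.

For $v\in\mathcal Z(I)$, the weak-type estimate for singular integrals gives $\int_I|v|^{1/2}\le C(\int_I|v+v^T|)^{1/2}$. Together with Jensen's inequality, this yields $(Qh)^\infty(e)\ge|e+e^T|>0$ for $e$ of rank one. Thus (H2) holds, and $\operatorname{argmin}Qh$ is the quasiconvex hull of $K$.

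## 4. Applications to subdifferential calculus

We first express $\Lambda_h$ in terms of the data.

**Lemma 4.1.** *Let $h$ be Lipschitz, bounded from below and epi-pointed, and suppose that it has a recession function. Then*

$$\Lambda_h=\Lambda\cap(\operatorname{dom}h^*)^-.$$

**Proof.** The inclusion "$\subseteq$" follows from $Qh\ge h^{**}$.

Conversely, let $e\in\Lambda\cap(\operatorname{dom}h^*)^-$, and assume that $h$ is $1$-Lipschitz. Lemma 3.2, applied to the constant sequence $Qh-Qh(0)$, gives $y\in V$ with $\langle y,\cdot\rangle\le h^\infty$ and $\langle y,e\rangle=(Qh)^\infty(e)$.

By (H1), $h^\infty\ge\langle y_0,\cdot\rangle+c|\cdot|$ for some $y_0$ and some $c>0$. For $\theta\in\,]0,1[$, the vector $y_\theta:=(1-\theta)y+\theta y_0$ satisfies $\langle y_\theta,\cdot\rangle\le h^\infty-\theta c|\cdot|$. Hence $y_\theta\in\operatorname{dom}h^*$, and $\langle y_\theta,e\rangle\le0$. Letting $\theta\to0$ shows that $e\in\Lambda_h$. $\square$

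The next result is the counterpart of the formula for $\partial h^*=(\partial h^{**})^{-1}$ in [12, Theorem 3.5].

**Theorem 4.2.** *Let $h$ be Lipschitz and epi-pointed, and suppose that it has a recession function. Then, for every $y\in\operatorname{dom}h^*$,*

$$\begin{aligned}(\partial Qh)^{-1}(y)&=\bigcap_{\varepsilon>0}\Big((\partial_\varepsilon h)^{-1}(y)+\operatorname{co}\big(\Lambda\cap\mathrm N_{\operatorname{dom}h^*}(y)\big)\Big)^{\mathcal A}\\&=\Big((\partial h)^{-1}(y)+\operatorname{co}\big(\Lambda\cap\mathrm N_{\operatorname{dom}h^*}(y)\big)\Big)^{\mathcal A}.\end{aligned}$$

**Proof.** The function $h_y:=h-\langle y,\cdot\rangle$ satisfies the assumptions of Lemma 4.1. Moreover,

$$Qh_y=Qh-\langle y,\cdot\rangle,\qquad(\operatorname{dom}h_y^*)^-=\mathrm N_{\operatorname{dom}h^*}(y),\qquad\varepsilon\text{-}\operatorname{argmin}h_y=(\partial_\varepsilon h)^{-1}(y).$$

Apply Theorem 3.7 and Lemma 4.1 to $h_y$. $\square$

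This determines where the two relaxations agree.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2,*

$$\{a\in V:\ Qh(a)=h^{**}(a)\}=\bigcup_{y\in\operatorname{dom}h^*}\Big((\partial h)^{-1}(y)+\operatorname{co}\big(\Lambda\cap\mathrm N_{\operatorname{dom}h^*}(y)\big)\Big)^{\mathcal A}.$$

**Proof.** If $Qh(a)=h^{**}(a)$, any subgradient at $a$ of the finite convex function $h^{**}$ belongs to $\partial Qh(a)$. Conversely, an affine minorant of $Qh$ that is exact at $a$ also minorizes $h$, and hence $h^{**}$. Its slope then lies in $\operatorname{dom}h^*$, and $Qh(a)=h^{**}(a)$. Theorem 4.2 concludes the proof. $\square$

**Remark 4.4.** For the convex relaxation of epi-pointed functions, Benoist and Hiriart-Urruty [4] obtained a formula in which the cone is added after the hull is taken. This order cannot be used in (2).

For $2\times2$ gradients, let $K:=\{0,\mathrm{Id}\}$, $\Gamma:=\mathbb R_+E_{11}$ and

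$$h:=\min\{1,\operatorname{dist}(\cdot,K)\}+\operatorname{dist}(\cdot,\operatorname{co}K+\Gamma).$$

Then (H1) holds, $\operatorname{argmin}h=K$, and $\Lambda_h=\Gamma$ by Lemma 4.1. The two points of $K$ are not rank-one connected, so $K^{\mathcal A}=K$. The matrices $E_{11}$ and $\mathrm{Id}$ belong to $K+\Gamma$ and are rank-one connected. Their midpoint therefore minimizes $Qh$, although it does not belong to $K^{\mathcal A}+\Gamma$.
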